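# A LEARNING-CURVE LAW FOR THE SELECTION–EVALUATION BIAS OF BOUNDED I.I.D. VALUE ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Q-learning target selects an action with one set of value estimates and evaluates it with another. The overlap between the two sets decides whether the target is too high or too low. We characterize this dependence for i.i.d. value estimates in $[0,1]$, with any distribution and any dependence across actions. For $K$ actions, we prove that selecting with $N$ of the $M$ evaluation samples, by any rule, overestimates by at most the bias of the $m$-sample maximum estimator plus $8\ln K/(\eta M)$, whenever $M\le m\le(1-\eta)M^2/N$. The same comparison shows that the greedy action's in-sample optimism is twice the rate at which its in-sample value falls with log sample size. This law holds in finite-difference form, with error $O(\ln K/n)$ at any fixed relative step, and an error of that order is unavoidable. For infinite action sets whose complexity term is negligible against the maximization bias, a fixed overlap fraction is asymptotically unbiased exactly when this bias is regularly varying with index $-\beta<-1/2$ and the fraction is $1-1/(2\beta)$. Under the same conditions, a data-driven overlap removes the bias to first order, and the constant in the slope heuristics of model selection is, in expectation, $2\beta$.

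## 1 INTRODUCTION

Q-learning overestimates because the noise that makes an action look best is counted again when that action is evaluated. Double Q-learning (van Hasselt, 2010) evaluates with independent data and tends to underestimate. Anonymous (2027) interpolates between the two by selecting with $N$ of $M$ estimates and evaluating with all $M$. For two actions with independent Gaussian errors, that paper shows that the bias increases with $N$ and vanishes at an overlap fixed by the signal-to-noise ratio (SNR). It leaves open correlated estimates, function approximation, and guarantees for a data-driven overlap.

The question behind that work is which observable quantity determines the right overlap. The action gap cannot be the general answer. With continuous actions or a rich policy class the gap is typically zero, yet different problems need different overlaps.

**Example 1.** *An action is a threshold $a\in[0,1]$, and one estimate of its value is*
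$$X(a)=\tfrac13\big(2+\zeta\,\mathbf 1\{U\le a\}-a^q\big),$$
*where $U$ is uniform on $[0,1]$, $\zeta$ is an independent random sign, and $q>1$. The action gap is zero for every $q$. The asymptotically unbiased overlap is $N/M=1/(2q)$, which can be any number in $(0,1/2)$ (Proposition 2).*

We show that the governing quantity is the slope of a learning curve. Let $G(n)$ be the bias of the maximum of $n$-sample means. Let $D(n)$ be the expected difference between the in-sample value and the true value of the greedy action. Our results make precise the law
$$D(n)\approx-2n\,G'(n).$$
For empirical risk minimization, it reads
$$\text{test error}\;\approx\;\text{training error}+2\,\frac{d(\text{training error})}{d\ln n}.$$

For Gaussian noise this is an elementary identity. Our main contribution is a finite-sample version for every bounded distribution. It needs no margin condition, variance lower bound, unique optimum or limit distribution. For $K$ actions its error has order $\ln K/n$ at any fixed relative step, whereas the terms it relates can be as large as $\sqrt{\ln K/n}$.

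The law follows from one inequality that compares arbitrary selection rules across sample sizes (Theorem 1). We use that inequality to express the bias of every overlap through the single curve $G$ (Theorem 2). When the complexity term is negligible against $G$, we then identify the unbiased overlap (Theorem 3) and estimate it from data (Theorem 4).

## 2 RELATED WORKS

Van Hasselt (2013) established the signs of the biases of the maximum and cross-validation estimators. Weighted Double Q-learning (Zhang et al., 2017) mixes the two, while Maxmin Q-learning (Lan et al., 2020) and EBQL (Peer et al., 2021) use ensembles. The overlap estimator and identity (1) below come from Anonymous (2027). Recent work gives a per-step decomposition of the maximization bias (de la Peña et al., 2026) and worst-case bounds from variance information (Viakhirev et al., 2026). Russo & Zou (2016) and Xu & Raginsky (2017) bound selection bias by the square root of a mutual information. We borrow their variational step, but in our bound the information enters only through an additive $O(I/M)$ term.

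Relations between training and test error are known in particular regimes. Cortes et al. (1994) modeled the two curves as symmetric about their common limit. The slope heuristics (Birgé & Massart, 2007; Arlot & Massart, 2009) rests on the corresponding relation $D\approx2G$, which has been proved mainly for least-squares and likelihood problems (Arlot, 2019). For Brownian motion with parabolic drift, the expected drift penalty at the maximizer is one third of the expected maximum (Janson, 2013; Pimentel, 2014). These relations are the cases $\beta=1$ and $\beta=2/3$ of $D\approx2\beta G$.

Our proof uses log-sum-exp smoothing with Lindeberg replacement (Chatterjee, 2005; Chernozhukov et al., 2013). The usual application of this method gives an additive error of order $(\ln K/n)^{2/3}$, which can exceed the bias itself. We control the change in the Hessian by the Hessian, as in self-concordant analysis (Bach, 2010), and absorb the error into a slight rescaling of the noise. Recovering a test error by perturbing an optimization problem is also a known device (Montanari & Saeed, 2022). To our knowledge, the resulting comparison between sample sizes and the distribution-free law are new.

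## 3 THEORETICAL ANALYSIS OF OVERLAP UNDER BOUNDED NOISE

### 3.1 Comparing Selection Rules across Sample Sizes

Let $X_1,X_2,\dots$ be i.i.d. copies of a random function $X:\mathcal A\to[0,1]$. One copy may be a Q-function at a fixed state, the returns of a class of policies on one scenario, or one minus the losses of a class of predictors. Its values at different actions may be arbitrarily dependent. Write
$$\mu(a)=\mathbb E X(a),\qquad \mu^*=\sup_a\mu(a),\qquad \bar X_n=\frac1n\sum_{i\le n}X_i,\qquad S_n=(X_1,\dots,X_n).$$

A *selection rule* at size $n$ is an action determined by $S_n$ and independent randomness. The greedy rule $\hat a_n$ maximizes $\bar X_n$, with ties broken arbitrarily. For infinite $\mathcal A$, we assume that a measurable maximizer exists and that the suprema below are measurable. Define
$$G(n)=\mathbb E\sup_a\bar X_n(a)-\mu^*,\qquad R(n)=\mu^*-\mathbb E\mu(\hat a_n),\qquad D(n)=G(n)+R(n).$$
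These are the maximization bias, the regret and the in-sample optimism, and all are nonnegative. The function $G$ is nonincreasing, because $\bar X_{n+1}$ is the average of its leave-one-out means. Both $D$ and the increments of $G$ can be estimated without knowing $\mu^*$.

The overlap estimator is $\bar X_M(\hat a_N)$, where $N\le M$. Its last $M-N$ samples are independent of the selection, so its bias is
$$B(N,M)=G(N)-\Big(1-\frac NM\Big)D(N).\tag{1}$$

For a rule $\tilde a$ with finitely many values, let $b(\tilde a)\le1$ be the least constant such that $|X(a)-X(a')|\le b(\tilde a)$ almost surely for all values $a,a'$ of the rule. Let $I(\tilde a;S_n)$ denote mutual information in nats.

**Theorem 1.** *(Proof in Appendix A.2.) Let $\tilde a$ be any finitely valued selection rule at size $n$. Let $\rho>0$, $\eta\in(0,1)$ and the integer $m\ge1$ satisfy $\rho^2m\le(1-\eta)n$. Then*
$$\mathbb E\big[\rho\bar X_n(\tilde a)+(1-\rho)\mu(\tilde a)\big]-\mu^*\le G(m)+\frac{8\,b(\tilde a)\,I(\tilde a;S_n)}{\eta}\max\Big\{\frac\rho n,\frac1m\Big\}.\tag{2}$$
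*In particular, if $|\mathcal A|=K$ and $M\le m\le(1-\eta)M^2/N$, every rule $\tilde a$ at size $N$ satisfies*
$$\mathbb E\bar X_M(\tilde a)-\mu^*\le G(m)+\frac{8\ln K}{\eta M}.\tag{3}$$

As far as overestimation is concerned, selecting with $N$ of $M$ samples is therefore nearly as good as having $M^2/N$ samples. The leading term is the bias of the same problem, with coefficient one. Inequality (2) also permits $\rho>1$, which will make our characterization two-sided.

To cover infinite action sets, we round the greedy action. Define the complexity term
$$\kappa_n=\inf_{\tilde a}\Big\{\frac{b(\tilde a)\,I(\tilde a;S_n)}n+\mathbb E\big|\bar X_n(\hat a_n)-\bar X_n(\tilde a)\big|+\mathbb E\big|\mu(\hat a_n)-\mu(\tilde a)\big|\Big\},$$
where the infimum runs over finitely valued rules at size $n$. Rounding changes the left side of (2) by at most $\max\{1,\rho\}$ times the last two terms. Hence, whenever $\rho^2m\le(1-\eta)n$,
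$$G(n)-(1-\rho)D(n)\le G(m)+\frac8\eta\max\Big\{1,\rho,\frac nm\Big\}\kappa_n.\tag{4}$$

**Lemma 1.** *(Proof in Appendix A.3.)*

*(a) If $|\mathcal A|=K$, then $\kappa_n\le\ln K/n$.*

*(b) If $\mathcal A\subseteq[0,1]^d$ and $X$ is almost surely $L$-Lipschitz in the maximum norm, then for all $a^\circ\in\mathcal A$ and $r\in(0,1]$,*
$$\kappa_n\le\frac{4Lrd\ln n}n+\frac{2L}{n^2}+2\Pr\big(\|\hat a_n-a^\circ\|_\infty>r\big).$$

*(c) Let $\mathcal A$ be a class of binary policies of VC dimension $d\ge1$. Let $X(\pi)=Y_{\pi(U)}$ for a context $U$ and rewards $Y_0,Y_1\in[0,1]$. Then $\kappa_n\le Cd\ln(en/d)/n$ for $n\ge d$, with $C$ universal.*

Thus $\kappa_n=O(\ln n/n)$ in all three cases. In case (b), $\kappa_n=o(1/n)$ if $\hat a_n$ lies within $n^{-c}$ of a fixed action with probability $1-o(1/n)$, for some $c>0$.

### 3.2 The Learning-Curve Law

For Gaussian noise, $G(n)=h(n^{-1/2})$ with $h(s)=\mathbb E\max_a(\mu+sZ)(a)-\mu^*$. Since $h'(s)$ is the expected value of $Z$ at the selected action, $D(n)=sh'(s)=-2nG'(n)$. Substituting this into (1) recovers the two-action formula of Anonymous (2027). For bounded noise, the same relation holds in the following form.

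**Theorem 2.** *(Proof in Appendix A.4.) For all integers $1\le k\le n/2$, with $\delta=k/n$,*
$$2n\,\frac{G(n)-G(n+k)}k-\frac{64\kappa_n}{\delta^3}\;\le\;D(n)\;\le\;2n\,\frac{G(n-k)-G(n)}k+\frac{64\kappa_n}{\delta^3}.\tag{5}$$
*Moreover, let $1\le k\le N/4$, $\delta=k/N$ and $\bar\kappa=\max_{N/2\le n\le2N}\kappa_n$. For a universal constant $C$,*
$$\frac1N\sum_{n=N}^{2N-1}\Big|D(n)-2n\,\frac{G(n)-G(n+k)}k\Big|\le C\Big(\delta\,G(\lceil N/4\rceil)+\frac{\bar\kappa}{\delta^3}\Big).\tag{6}$$

The first statement places $D(n)$ between the forward and backward slopes of the curve. The second shows that the law holds on average over $n$, with no regularity assumption on $G$. Whenever $\bar\kappa=o(G(\lceil N/4\rceil))$, letting $\delta\to0$ slowly makes the error $o(G(\lceil N/4\rceil))$. Together, (1) and (5) bound the bias of every overlap from both sides in terms of $G$ and $\kappa$.

Monotonicity in the overlap also survives, up to the complexity term.

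**Proposition 1.** *(Proof in Appendix A.5.) For $r,\delta\in(0,1)$ there is a constant $C_{r,\delta}$ such that, whenever $N\ge rM$ and $(1+\delta)N\le N'\le M$,*
$$B(N,M)\le B(N',M)+C_{r,\delta}(\kappa_N+\kappa_{N'}).$$

### 3.3 Exponent-Driven Characterization of the Zero-Bias Overlap

We call $G$ *regularly varying with index $-\beta$* if $G(\lfloor tn\rfloor)/G(n)\to t^{-\beta}$ for every $t>1$. Because $G$ is monotone, this implies $G(N)/G(M)\to\rho^{-\beta}$ whenever $N,M\to\infty$ with $N/M\to\rho>0$.

**Theorem 3.** *(Proof in Appendix A.6.) Suppose that $G(n)>0$ for all $n$ and $\kappa_n=o(G(n))$. For $\beta\in[0,\infty)$, the following are equivalent:*

*(i) $G$ is regularly varying with index $-\beta$;*

*(ii) $D(n)/G(n)\to2\beta$.*

*Either condition forces $\beta\ge1/2$. If $\beta>1/2$, both are equivalent to:*

*(iii) $B(N,M)=o(G(N))$ whenever $N,M\to\infty$ with $N/M\to\rho^*:=1-\dfrac1{2\beta}$.*

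*Under (i), if $N/M\to\rho\in(0,1]$, then*
$$\frac{B(N,M)}{G(M)}\longrightarrow\rho^{-\beta}\big(1-2\beta(1-\rho)\big).\tag{7}$$

One exponent thus fixes the whole first-order bias curve. Half overlap is unbiased at rate $n^{-1}$, and quarter overlap is unbiased at rate $n^{-2/3}$. At rate $n^{-1/2}$, every fixed positive fraction overestimates. By Lemma 1, the condition $\kappa_n=o(G(n))$ is automatic for Lipschitz and VC classes when (i) holds with $\beta<1$.

In model selection, $G$ is the expected minimal penalty and $D$ is the expected ideal penalty. The slope heuristics obtains the second by doubling the first. Under the hypotheses of Theorem 3 and regular variation, the correct multiplier is $2\beta$, and doubling is correct only for $\beta=1$. For binary classification with a VC class and $\beta<1$, the multiplier is strictly smaller than two.

### 3.4 A Data-Driven Overlap

The exponent can be estimated at small sample sizes, in the spirit of Bertail et al. (1999). Given $M$ samples, proceed as follows.

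1. Reserve $\lfloor\sqrt M\rfloor$ samples as a pilot. Let $M'$ be the number remaining, and put $n=\lceil\ln M\rceil$.
2. For $j\in\{n,2n\}$, split the pilot into blocks of $j+1$ samples. In each block, select greedily with the first $j$ samples, and record the selected action's in-sample mean minus its value in the last sample. Let $\hat D(j)$ be the average over blocks.
3. Set $\hat\beta=\log_2(\hat D(n)/\hat D(2n))$ and $\hat N=\lceil(1-1/(2\hat\beta))M'\rceil$. If either average is undefined or nonpositive, or if $\hat\beta\le1/2$, set $\hat N=M'$.
4. Return the overlap estimate $\hat\mu$ computed from the remaining $M'$ samples with selection size $\hat N$.

**Theorem 4.** *(Proof in Appendix A.7.) Suppose that $G$ is positive and regularly varying with index $-\beta<-1/2$, and that $\kappa_n=o(G(n))$. Then*
$$\mathbb E\hat\mu-\mu^*=o(G(M)).$$
*The expected absolute difference between $\hat\mu$ and the maximum estimator on the same $M'$ samples is $(1+o(1))G(M)$.*

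The procedure needs neither $\beta$ nor the noise distribution. Its expected correction is, to first order, exactly the bias that it removes.

## 4 EXAMPLES AND SHARPNESS

Every exponent in $(1/2,1)$ occurs in a bounded, non-Gaussian problem.

**Proposition 2.** *(Proof in Appendix A.8.) In Example 1, $\kappa_n=O(\ln n/n)$ and $G(n)\sim c\,n^{-q/(2q-1)}$ for some $c>0$. Consequently $\rho^*=1/(2q)$ and $R(n)/G(n)\to1/(2q-1)$.*

The effective sample size in Theorem 1 cannot be improved, and neither can the order of the remainders.

**Proposition 3.** *(Proof in Appendix A.9.)*

*(a) There is a two-action problem in which $B(N,M)\sim G(\lfloor M^2/N\rfloor)$ as $N\to\infty$ with $N/M$ fixed, and $G(n)\sim c/\sqrt n$ with $c>0$.*

*(b) Let $m$ be a multiple of $8$ and $1\le d\le m$. There is a problem with $K=2^d$ actions such that, for $N=m/2$, $M=3m/4$ and $n=m/4$,*
$$B(N,M)\ge G(m)+\frac d{100M},\qquad D(n)\ge4\big(G(n/2)-G(n)\big)+\frac d{25n}.$$

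The parameters in (b) are those of (3) with $\eta=1/9$ and of (5) with $\delta=1/2$. Both inequalities therefore need a remainder of order $\ln K$ divided by the sample size.

## 5 LIMITATIONS

We allow arbitrary dependence across actions but require independence across estimates. Q-tables trained on shared bootstrapped targets need not satisfy this, and we prove nothing about their learning dynamics. All statements concern expectations. The constants are conservative, and we do not know the optimal dependence on $\eta$ or $\delta$.

For a fixed finite action set with a unique best action, $G$ decays exponentially, so the power-law formulas of Theorems 3 and 4 do not apply. Theorems 1 and 2 still hold there. Theorem 4 excludes $\beta=1/2$ and is pointwise in the distribution. Exactly unbiased estimation of a maximum is impossible in general (Hirano & Porter, 2012).

## 6 CONCLUSION

For bounded i.i.d. estimates, the learning curve of the maximum estimator determines the bias of every selection–evaluation overlap, up to a finite-difference error and a complexity term. When that term is negligible and the curve is regularly varying with index $-\beta<-1/2$, the unbiased overlap is $1-1/(2\beta)$ and can be learned from data. The same law links the training and test errors of empirical risk minimization.

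## REFERENCES

Anonymous. Controlling the overestimation bias of Q-learning from an action-selection and action-evaluation overlap perspective. Under review at ICLR, 2027.

S. Arlot. Minimal penalties and the slope heuristics: a survey. *Journal de la Société Française de Statistique*, 2019.

S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. *JMLR*, 2009.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

P. Bertail, D. Politis, and J. Romano. On subsampling estimators with unknown rate of convergence. *JASA*, 1999.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 2007.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.

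V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 2013.

C. Cortes, L. Jackel, S. Solla, V. Vapnik, and J. Denker. Learning curves: asymptotic values and rate of convergence. *NIPS 6*, 1994.

V. H. de la Peña, F. Lin, and V. K. de la Peña. A selection premium decomposition for the expected maximum of random walks. arXiv:2602.19481, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

K. Hirano and J. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.

S. Janson. Moments of the location of the maximum of Brownian motion with parabolic drift. *Electronic Communications in Probability*, 2013.

Q. Lan, Y. Pan, A. Fyshe, and M. White. Maxmin Q-learning: controlling the estimation bias of Q-learning. *ICLR*, 2020.

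A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

O. Peer, C. Tessler, N. Merlis, and R. Meir. Ensemble bootstrapping for Q-learning. *ICML*, 2021.

L. Pimentel. On the location of the maximum of a continuous stochastic process. *Journal of Applied Probability*, 2014.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

H. van Hasselt. Double Q-learning. *NIPS*, 2010.

H. van Hasselt. Estimating the maximum expected value: an analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.

I. Viakhirev, K. Borodin, and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NIPS*, 2017.

Z. Zhang, Z. Pan, and M. Kochenderfer. Weighted double Q-learning. *IJCAI*, 2017.

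## A PROOFS FOR THE OVERLAP ANALYSIS

### A.1 A Multiplicative Gaussian Comparison

Restrict $X$ to a finite set on which $|X(a)-X(a')|\le b$ almost surely, where $b>0$. Let $\xi=X-\mu$, with i.i.d. copies $\xi_i$. Let $Z$ be a centered Gaussian vector with the same covariance as $\xi$. For a probability vector $p$ and $\lambda>0$, define
$$F(x)=\frac1\lambda\ln\sum_ap_ae^{\lambda x_a},\qquad w_a(x)=\frac{p_ae^{\lambda x_a}}{\sum_{j}p_{j}e^{\lambda x_{j}}}.$$

**Lemma 2.** *If $c>0$ and $\lambda cb\le\varepsilon\le1/4$, then for every $x$ and $n$,*
$$\mathbb EF\big(x+e^{-2\varepsilon}c\sqrt n\,Z\big)\le\mathbb EF\Big(x+c\sum_{i\le n}\xi_i\Big)\le\mathbb EF\big(x+e^{2\varepsilon}c\sqrt n\,Z\big).$$
*Also, $s\mapsto\mathbb EF(x+sZ)$ is nondecreasing on $[0,\infty)$.*

*Proof.* Let $v_{aa'}=\mathbb E(\xi_a-\xi_{a'})^2\le b^2$, and put
$$V(x)=\frac12\sum_{a,a'}w_a(x)w_{a'}(x)v_{aa'}=\mathbb E\operatorname{Var}_{w(x)}(\xi),$$
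where $\operatorname{Var}_w$ is the variance over a coordinate drawn from $w$.

**One bounded step.** The function $f(t)=F(x+t\xi)$ satisfies $\mathbb Ef'(0)=0$ and $f''(t)=\lambda\operatorname{Var}_{w(x+t\xi)}(\xi)$. Since $|\xi_a-\xi_{j}|\le2b$, for $0\le t\le c$ we have
$$\frac{w_a(x+t\xi)}{w_a(x)}=\Big(\sum_jw_j(x)e^{\lambda t(\xi_j-\xi_a)}\Big)^{-1}\in[e^{-2\varepsilon},e^{2\varepsilon}].$$
The formula $\operatorname{Var}_w(\xi)=\min_z\sum_aw_a(\xi_a-z)^2$ shows that the variance changes by a factor in the same interval. Taylor's formula gives
$$e^{-2\varepsilon}\frac{\lambda c^2}2V(x)\le\mathbb EF(x+c\xi)-F(x)\le e^{2\varepsilon}\frac{\lambda c^2}2V(x).\tag{8}$$

**One Gaussian step.** Gaussian integration by parts gives
$$\frac d{dt}\mathbb EF(x+\sqrt tZ)=\frac\lambda2\,\mathbb EV(x+\sqrt tZ)\ge0,$$
which proves the monotonicity claim. Fix $a,a'$ and write
$$w_a(x+\sqrt tZ)\,w_{a'}(x+\sqrt tZ)=\frac{w_a(x)w_{a'}(x)}Y,\qquad Y=\sum_{j,j'}w_j(x)w_{j'}(x)e^{\lambda U_{jj'}},$$
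where $U_{jj'}=\sqrt t\,(Z_j-Z_a+Z_{j'}-Z_{a'})$. Each $U_{jj'}$ is a centered Gaussian variable with variance at most $4tb^2$. Two applications of Jensen's inequality give
$$e^{-2\lambda^2tb^2}\le\frac1{\mathbb EY}\le\mathbb E\frac1Y\le\sum_{j,j'}w_j(x)w_{j'}(x)\,\mathbb Ee^{-\lambda U_{jj'}}\le e^{2\lambda^2tb^2}.$$
Multiply by $w_a(x)w_{a'}(x)v_{aa'}/2$, sum over $a,a'$, and integrate over $t\in[0,s^2]$. This yields
$$e^{-2\lambda^2s^2b^2}\frac{\lambda s^2}2V(x)\le\mathbb EF(x+sZ)-F(x)\le e^{2\lambda^2s^2b^2}\frac{\lambda s^2}2V(x).\tag{9}$$

**Replacement.** For $s=ce^{2\varepsilon}$, we have $2\lambda^2s^2b^2\le2\varepsilon^2e^{4\varepsilon}\le2\varepsilon$. The lower bound in (9) is then at least the upper bound in (8). For $s=ce^{-2\varepsilon}$, we have $2\lambda^2s^2b^2\le2\varepsilon$. The upper bound in (9) is then at most the lower bound in (8).

This proves the lemma for $n=1$ and every $x$. For general $n$, replace the summands by independent Gaussian vectors one at a time, conditioning on all the others. ∎

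### A.2 Proof of Theorem 1

Work on the finite set of values of $\tilde a$, and let $p$ be its marginal law. Take $b=b(\tilde a)$. If this is zero, use any $b>0$ and let $b\downarrow0$ at the end. Set
$$\varepsilon=\frac\eta8,\qquad\lambda=\frac{\varepsilon}{b\max\{\rho/n,1/m\}},\qquad y=\mu+\frac\rho n\sum_{i\le n}\xi_i=\rho\bar X_n+(1-\rho)\mu.$$

For every probability vector $\nu\ll p$, the Gibbs variational inequality gives $\sum_a\nu_ay_a\le F(y)+\mathrm{KL}(\nu\|p)/\lambda$. Apply it to the conditional law of $\tilde a$ given $S_n$, and take expectations:
$$\mathbb E\,y_{\tilde a}\le\mathbb EF(y)+I(\tilde a;S_n)/\lambda.$$

The hypothesis gives $\rho^2m/n\le1-\eta\le e^{-8\varepsilon}$, so $e^{2\varepsilon}\rho/\sqrt n\le e^{-2\varepsilon}/\sqrt m$. Lemma 2 applies with both $c=\rho/n$ and $c=1/m$. Therefore
$$\mathbb EF(y)\le\mathbb EF\Big(\mu+\frac{e^{2\varepsilon}\rho}{\sqrt n}Z\Big)\le\mathbb EF\Big(\mu+\frac{e^{-2\varepsilon}}{\sqrt m}Z\Big)\le\mathbb EF(\bar X_m)\le\mathbb E\sup_a\bar X_m(a).$$
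This proves (2).

For (3), take $n=N$ and $\rho=N/M$. The left side of (2) is then $\mathbb E\bar X_M(\tilde a)-\mu^*$, the maximum in (2) equals $1/M$, and $I(\tilde a;S_N)\le\ln K$. ∎

### A.3 Proof of Lemma 1

The mutual information of a rule is at most the logarithm of its number of values. For (a), take $\tilde a=\hat a_n$.

For (b), partition the cube into $n^{2d}$ cells of side $n^{-2}$. In each cell that meets $\mathcal A\cap\{\|a-a^\circ\|_\infty\le r\}$, choose one point of that intersection. If $\hat a_n$ lies in the ball, round it to its cell's point. Otherwise output any fixed chosen point. Then $b(\tilde a)\le2Lr$ and $I\le2d\ln n$. Each rounding error is at most $L/n^2$ inside the ball and at most $1$ outside it.

For (c), put $r=d/n$. By Haussler (1995), the class has an $r$-cover of size at most $e(d+1)(2e/r)^d$ in the distance $\Pr(\pi(U)\ne\pi'(U))$. Round $\hat a_n$ to this cover. The information term is $O(d\ln(en/d)/n)$, and the error in $\mu$ is at most $r$.

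By Sauer's lemma, the disagreement sets $E=\{\pi\ne\pi'\}$ have at most $T=(2en/d)^{2d}$ traces on $2n$ points. Write $P$ and $P_n$ for the true and empirical laws of $U$. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-\alpha$, all these sets satisfy
$$P_n(E)-P(E)\le2\sqrt{P_n(E)\,\ln(4T/\alpha)/n}.$$
This implies $P_n(E)\le2P(E)+4\ln(4T/\alpha)/n$. Integrating the tail bounds the expected error in $\bar X_n$ by $O(d\ln(en/d)/n)$. ∎

### A.4 Proof of Theorem 2

**The two-sided bound.** Apply (4) with $\eta=\delta^2/2$, $m=n(1\pm\delta)$ and $\rho=1\mp\delta/2$. These choices are admissible because
$$(1\mp\delta/2)^2(1\pm\delta)=1-\tfrac34\delta^2\pm\tfrac14\delta^3\le1-\tfrac12\delta^2.$$
Since $\max\{1,\rho,n/m\}\le2$, we obtain
$$G(n)\mp\frac\delta2D(n)\le G(n\pm k)+\frac{32\kappa_n}{\delta^2}.\tag{10}$$
Rearranging gives (5).

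**The averaged bound.** Now let $\delta=k/N$. Put
$$\sigma(n)=\frac{G(n)-G(n+k)}k\ge0,\qquad\Delta=\frac{128\bar\kappa}{N\delta^3}.$$
For $N-k\le n<2N$, inequality (5) gives
$$\sigma(n)-\Delta\le\frac{D(n)}{2n}\le\sigma(n-k)+\Delta.$$
Hence $|D(n)/(2n)-\sigma(n)|\le\sigma(n-k)-\sigma(n)+3\Delta$. Summing and telescoping,
$$\sum_{n=N}^{2N-1}\Big|\frac{D(n)}{2n}-\sigma(n)\Big|\le\sum_{n=N-k}^{N-1}\sigma(n)+3N\Delta.\tag{11}$$

For $N-k\le n<N$, apply (5) with step $\lfloor n/2\rfloor\ge n/3$. This gives $D(n)\le6G(\lceil N/4\rceil)+1728\bar\kappa$. Since $n\ge3N/4$, it follows that
$$\sigma(n)\le\frac{4G(\lceil N/4\rceil)+1152\bar\kappa}N+\Delta.$$
The right side of (11) is therefore $O(\delta G(\lceil N/4\rceil)+\bar\kappa/\delta^3)$. The left side of (6) is at most four times the left side of (11). ∎

### A.5 Proof of Proposition 1

Write $s=N^{-1/2}$, $u=\sqrt N/M$, $g=\sqrt N\,D(N)$ and $R=R(N)$. Primes denote the same quantities at $N'$. Then
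$$B(N,M)=-R+ug,\qquad G(N)=-R+sg,\qquad u'\le s'.$$

Set $\tau=1-(1+\delta)^{-1/2}$, $\theta=1-r\tau^2/5$ and $\eta=1-\theta^2$. Apply (4) with $\rho=\theta\sqrt{n/m}$, first for $(n,m)=(N,N')$ and then for $(n,m)=(N',N)$. With $\Delta=8(\kappa_N+\kappa_{N'})/(\eta r)$, this gives
$$R'-R+\theta s'g\le s'g'+\Delta,\qquad R-R'+\theta sg'\le sg+\Delta.$$

Since $\theta s-s'\ge\tau s/2$, the number $\omega=(s'-u')/(\theta s-s')$ lies in $[0,2/\tau]$. Add $1+\omega$ times the first inequality to $\omega$ times the second:
$$R'-R+\Big(u'-(1-\theta)\big[(1+\omega)s'+\omega s\big]\Big)g\le u'g'+(1+2\omega)\Delta.$$
The subtracted term in the coefficient of $g$ is at most $(1-\theta)\,5s/\tau=r\tau s\le u'-u$. The coefficient is thus at least $u$. Because $g\ge0$, we conclude that $B(N,M)\le B(N',M)+5\Delta/\tau$. ∎

### A.6 Proof of Theorem 3

**(i) implies (ii).** Fix $\delta\in(0,1/2)$ and take $k=\lfloor\delta n\rfloor$. Divide (5) by $G(n)$ and let $n\to\infty$:
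$$\frac2\delta\big(1-(1+\delta)^{-\beta}\big)\le\liminf_n\frac{D(n)}{G(n)}\le\limsup_n\frac{D(n)}{G(n)}\le\frac2\delta\big((1-\delta)^{-\beta}-1\big).$$
Both outer expressions tend to $2\beta$ as $\delta\to0$. Since $D\ge G$, we also get $\beta\ge1/2$.

**(ii) implies (i).** Fix $t>1$. Take an integer $J$ large enough that $\delta=t^{1/J}-1$ satisfies $\delta<1/2$ and $\beta\delta<1$. Put $n_j=\lfloor t^{j/J}n\rfloor$. Apply (10) forward from $n_j$ and backward from $n_{j+1}$:
$$1-\beta\delta-o(1)\le\frac{G(n_{j+1})}{G(n_j)}\le\Big(1+\frac{\beta\delta}{1+\delta}\Big)^{-1}+o(1).$$
Multiplying over $0\le j<J$ places all limit points of $G(\lfloor tn\rfloor)/G(n)$ between $(1-\beta\delta)^J$ and $(1+\beta\delta/(1+\delta))^{-J}$. Both tend to $t^{-\beta}$ as $J\to\infty$.

**The overlap statements.** By (1),
$$\frac{B(N,M)}{G(N)}=1-\Big(1-\frac NM\Big)\frac{D(N)}{G(N)}.$$
Thus (ii) implies (iii). Conversely, (iii) with $M=\lceil N/\rho^*\rceil$ implies (ii). Multiplying the display by $G(N)/G(M)\to\rho^{-\beta}$ proves (7). ∎

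### A.7 Proof of Theorem 4

For $j\in\{n,2n\}$, the block statistics are i.i.d., lie in $[-1,1]$ and have mean $D(j)$. There are $M^{1/2-o(1)}$ blocks. By Hoeffding's inequality, the event
$$\mathcal E=\big\{|\hat D(j)-D(j)|\le M^{-1/8}\text{ for }j=n,2n\big\}$$
fails with probability at most $4\exp(-M^{1/4-o(1)})$. Regular variation gives $G(j)\ge j^{-\beta-1}$ for large $j$, so this probability is $o(G(M))$.

The same lower bound shows that $M^{-1/8}=o(D(2n))$. By Theorem 3, $D(n)/D(2n)\to2^\beta$. Hence $\hat N/M'\to\rho^*>0$ uniformly on $\mathcal E$.

Conditionally on the pilot, the bias of $\hat\mu$ is $B(\hat N,M')$. Limit (7) holds along every deterministic sequence of overlaps with limiting fraction $\rho^*$. The conditional bias is therefore $o(G(M))$ uniformly on $\mathcal E$. Outside $\mathcal E$, its absolute value is at most $1$. This proves the first claim.

Finally, $\hat\mu$ never exceeds the maximum estimator on the same samples. Their expected absolute difference is thus $G(M')-(\mathbb E\hat\mu-\mu^*)=(1+o(1))G(M)$. ∎

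### A.8 Proof of Proposition 2

The maximum of $\bar X_n$ is attained at $0$ or at a sample point. Round actions down to the grid $\{j/n^2:0\le j\le n^2\}$.

The largest number of sample points in a grid cell is at most one plus the number of pairs sharing a cell. Its expectation is therefore at most $3/2$. Rounding thus changes $\bar X_n$ and $\mu$ uniformly by $O(1/n)$ in expectation, and $\kappa_n=O(\ln n/n)$.

The noise $3(X-\mu)$ has the covariance of a standard Brownian motion $W$. Define
$$H(s)=\mathbb E\sup_{0\le a\le1}(sW_a-a^q).$$
Brownian scaling and monotone convergence give $H(s)\sim c_qs^{2\beta}$ as $s\to0$, where
$$\beta=\frac q{2q-1},\qquad c_q=\mathbb E\sup_{a\ge0}(W_a-a^q)\in(0,\infty).$$

Fix $\varepsilon\in(0,1/4]$. Apply Lemma 2 on the grid with uniform $p$, $b=1$, $c=1/n$ and $\lambda=\varepsilon n$. The function $F$ differs from the grid maximum by at most $\ln(n^2+1)/(\varepsilon n)$. Restricting the Brownian supremum to the grid costs $o(1/n)$ in expectation at these scales. Hence
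$$H\big(e^{-2\varepsilon}/\sqrt n\big)-O\Big(\frac{\ln n}{\varepsilon n}\Big)\le3G(n)\le H\big(e^{2\varepsilon}/\sqrt n\big)+O\Big(\frac{\ln n}{\varepsilon n}\Big).$$
Since $\beta<1$, letting $n\to\infty$ and then $\varepsilon\to0$ gives $3G(n)\sim c_qn^{-\beta}$. The remaining claims follow from Theorem 3. ∎

### A.9 Proof of Proposition 3

For (a), let $X(1)=1/2$ and let $X(2)$ be a fair Bernoulli variable. Then $R=0$, and the central limit theorem with uniform integrability gives $G(n)\sim c/\sqrt n$ for some $c>0$. By (1),
$$B(N,M)=\frac NM\,G(N)\sim\frac{c\sqrt N}M\sim G(\lfloor M^2/N\rfloor).$$

For (b), let $\mathcal A=\{0,1\}^d$, let $J$ be uniform on $\{1,\dots,m\}$, and define
$$X(a)=\frac12+\frac12\sum_{j\le d}a_j\Big(\frac1m-\mathbf 1\{J=j\}\Big)\in[0,1].$$
All actions have mean $1/2$, so $R=0$ and $D=G$. With $\ell\le m$ samples, coordinate $j$ contributes positively to the maximum exactly when $j$ has not been observed. Therefore
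$$G(\ell)=\frac d{2m}\Big(1-\frac1m\Big)^\ell\qquad(\ell\le m).$$

Put $y=(1-1/m)^{m/2}\in[1/2,e^{-1/2}]$. Then
$$B(N,M)-G(m)=\frac d{2m}\,y\Big(\frac23-y\Big)\ge0.036\,\frac d{2m}\ge\frac d{100M}.$$

For $n=m/4$, Bernoulli's inequality gives $G(n/2)\le\frac87G(n)$ and $G(n)\ge3d/(8m)$. Hence
$$D(n)-4\big(G(n/2)-G(n)\big)\ge\frac37G(n)\ge\frac{9d}{224n}\ge\frac d{25n}.\qquad∎$$
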